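# ITERATED RENORMALIZATION AND POINTWISE MINIMAX RATES UNDER SEVERAL DERIVATIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*A function or one of its derivatives is to be estimated at a point of the $d$-dimensional cube, given finitely many $L_p$ bounds on mixed derivatives of real orders. If every $p$ is finite, or if $d\le3$, we find the order of the minimax risk, whenever it tends to zero, from a finite sequence of linear programs. The result holds for white noise and for bounded densities. The order is a product of powers of $n,\log n,\log\log n,\ldots$, and any number of iterated logarithms can occur. If every $p$ is finite, or if $d\le2$, one estimator adapts to all such classes of bounded order, with $n$ replaced by $n/\log n$.*

*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Renormalization, mixed smoothness, iterated logarithms, linear programming, adaptive estimation.

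**1. Introduction.** The aim of this paper is to turn renormalization into a procedure which computes pointwise rates of convergence, logarithms included, from a list of derivative constraints. We begin with the white noise model

$$dY(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad t\in Q=[0,1]^d.\tag{1}$$

Low (1992) showed, on the line and the half-line, that if a rescaling maps the parameter space onto itself, then a finite minimax risk is an exact power of $n$. Donoho and Low (1992) developed this into a calculus of exponents. For general convex classes, Donoho and Liu (1991) reduced the order of the risk to a modulus of continuity, which must then be evaluated.

In several variables a single rescaling need not give the rate. The constraints that decide the exponent may be preserved, together with the functional and the noise level, by a whole group of dilations. Perturbations of many shapes are then equally hard to detect, and a logarithmic number of them can be superposed. Superposition changes the effective size of each constraint by its own power of $\log n$. The problem must therefore be renormalized again, with $\log n$ in the role of $n$, and the same thing may happen at the next step.

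In Section 2 we show that this process ends after at most $d$ steps. It gives the exact order of the risk when all the norm indices are finite, and for arbitrary indices when $d\le3$. With ordinary derivatives and finite indices, $\log\log n$ can occur but $\log\log\log n$ cannot. With fractional derivatives every iterate occurs. For certain combinations of sup norm constraints in dimension $d\ge4$ we obtain the power of $n$ but not the logarithms. An example shows that our formula can fail there. Section 3 treats density estimation and adaptation, and Section 4 contains the proofs.

Pointwise rates and adaptation for anisotropic Hölder classes are known; see Klutchnikoff (2014). Mixed smoothness has mainly been studied under integrated loss, for instance by Lin (2000), Neumann (2000) and Ki, Fang and Guntuboyina (2024). Serdyukova (2026) and Bertin and Klutchnikoff (2026) study other effects on pointwise rates, namely those of an unknown orientation and of the shape of the domain.

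Two of our ingredients come from approximation theory [see Dũng, Temlyakov and Ullrich (2018)]. They are the tensor product dyadic decomposition and the principle that the dimension of the optimal face of a linear program produces a power of a logarithm. The iteration of this principle, and the resulting description of minimax risks, appear to be new.

**2. The white noise model.** Fix $t_0\in Q$, a vector $\gamma$ of nonnegative integers and $q\ge1$. We estimate $Tf=D^\gamma f(t_0)$.

For $\alpha\in[0,\infty)^d$ let $\beta=\lfloor\alpha\rfloor$ and $A=\{k:\alpha_k\ne\beta_k\}$. For $1\le p\le\infty$ put

$$J_{\alpha,p}(f)=\sup_{\eta\in(0,1)^A}\ \prod_{k\in A}\eta_k^{\beta_k-\alpha_k}\,\|\Delta_\eta D^\beta f\|_p.$$

Here $\Delta_\eta$ takes a first difference of step $\eta_k$ in each variable $k\in A$, derivatives are weak, and the norm is over the points for which all arguments lie in $Q$. For integer $\alpha$ this is $\|D^\alpha f\|_p$. Otherwise it is a Hölder or Nikol'skii seminorm. Write $J_i=J_{\alpha_i,p_i}$ and

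$$\mathbf F=\{f\in L_2(Q):\ D^\gamma f\text{ is continuous on }Q,\ \ J_i(f)\le M_i,\ 1\le i\le m\}.$$

We take $M_i>0$, and $M_i>1$ if $\alpha_i=0$, so that the constant function 1 satisfies every bound strictly. The risk of an estimator $\delta$ is $(E_f|\delta-Tf|^q)^{1/q}$, and $R_n$ is the minimax risk over $\mathbf F$.

Logarithms are to base 2. We write $L_0=n$ and $L_{l+1}=\log L_l$. The positive constants $c,C$ do not depend on $n$ or $f$, and bounds are asserted for large $n$.

Regard the noise as constraint number 0, with $\alpha_0=0$ and $p_0=2$. The scaling exponents of constraint $i$ form the vector

$$v_i=\alpha_i-\gamma-p_i^{-1}\mathbf 1 .$$

A bump $\varphi$ with $T\varphi=1$ and widths $2^{-j_k}$ has $J_i(\varphi)$ of order $2^{\langle v_i,j\rangle}$.

A perturbation may be localized only in a nonempty set $S$ of the variables and be polynomial in the others. Say that constraint $i$ *applies to* $S$ if $\alpha_{ik}\le\gamma_k$ for every $k\notin S$. Let $\mathbb R^S$ be the space of vectors supported on $S$.

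ASSUMPTION A. For every nonempty $S$ and every nonzero $x\ge0$ in $\mathbb R^S$, some constraint that applies to $S$ has $\langle v_i,x\rangle>0$.

Suppose that Assumption A holds and fix $S$. Attach a subspace $H_i\subset\mathbb R^S$ and a weight $w_i$ to each constraint:

- If $p_i<\infty$, then $H_i$ consists of the vectors supported on $\{k:\alpha_{ik}\text{ is an integer}\}$, and $w_i=1/p_i$.
- If $p_i=\infty$, then $H_i$ consists of the vectors supported on $\{k:\alpha_{ik}=\gamma_k\}$, and $w_i=1$.

For a subspace $V$ put $\Phi_i(V)=\dim V-w_i\dim(V\cap H_i)$.

*Program $l$* maximizes $z$ over $(z,x)\in\mathbb R\times\mathbb R^S$, subject to those of the inequalities

$$z+\langle v_i,x\rangle\le b_i^l\quad(i\ge0\text{ applies to }S),\qquad x_k\ge0\quad(k\in S)\tag{2}$$

which belong to a list $I_l$. The list $I_0$ contains all of them, and $V_0=\{0\}$. The right sides are

$$b_0^0=-\tfrac12,\qquad b_i^0=0\ \ (i\ge1),\qquad b_i^l=\Phi_i(V_l)-\Phi_i(V_{l-1})\ \ (l\ge1).\tag{3}$$

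Let $z_l$ be the value of program $l$. Let $I_{l+1}$ consist of the members of $I_l$ that hold with equality at every optimal solution. Let $V_{l+1}$ be the span of the differences of optimal $x$'s. Stop at the first $h\ge0$ with $V_{h+1}=V_h$, and set

$$\rho_S(n)=n^{z_0}L_1^{z_1}\cdots L_h^{z_h},\qquad \rho(n)=\max_S\rho_S(n).\tag{4}$$

Call constraint $i$ *resonant* if $p_i=\infty$ and, for some $S$, both $i\in I_1$ and $V_h\cap H_i\ne\{0\}$.

THEOREM 1. (i) *If Assumption A fails, then $R_n$ is bounded away from zero.*

(ii) *If Assumption A holds, then $c\rho(n)\le R_n\le C\rho(n)(\log n)^{d-1}$.*

(iii) *Suppose that Assumption A holds and that $\alpha_i$ differs from $\gamma$ in only one coordinate for each resonant constraint $i$, if there are any. Then*

$$R_n\asymp\rho(n),\tag{5}$$

*and a linear estimator attains this order.*

COROLLARY 1. *Let Assumption A hold, and suppose that all $p_i$ are finite or that $d\le3$. Then* (5) *holds, so that*

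$$R_n\asymp n^{-r}L_1^{z_1}\cdots L_h^{z_h},\qquad 0\le h\le d-1,\quad r,z_1,\ldots,z_h>0 .$$

*If all $p_i$ are finite and all $\alpha_i$ are integer vectors, then $h\le2$. If all $p_i$ are finite or $d\le2$, no constraint is resonant.*

REMARK. In the setting of the corollary, the rate is a pure power exactly when program 0 has a unique solution for every $S$ with the largest $z_0$. This identifies the problems that are settled by one rescaling.

APPLICATIONS. In the examples $\gamma=0$, and $\Sigma x$ is the sum of the coordinates of $x$.

EXAMPLE 1 (Dominating mixed smoothness). Fix $1\le p\le\infty$ and $s>1/p$. Bound $J_{\alpha,p}$ for every nonzero $\alpha\in\{0,s\}^d$, and put $s'=s-1/p$.

The optimal set of program 0 is the simplex $x\ge0$, $\Sigma x=1/(2s'+1)$. Only the noise and the constraint $\alpha=s\mathbf 1_S$ belong to $I_1$. Hence $V_1=V_2=\{\Sigma x=0\}$, and there is no resonance. The set $S=\{1,\ldots,d\}$ dominates, and for integer $s$

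$$R_n\asymp n^{-s'/(2s'+1)}(\log n)^{(d-1)(s'+1-1/p)/(2s'+1)}.$$

For noninteger $s$, replace $s'+1-1/p$ by $s'+1$. When $d=1$ this includes the rates for $f(t_0)$ in Examples 1 and 3 of Low (1992).

EXAMPLE 2 (A double logarithm). Take $d=3$, $s=2$ and $p=1$ in Example 1, so that the rate is $(\log^2n/n)^{1/3}$. Add the two bounds

$$\|D^{(2,2,1)}f\|_2\le1,\qquad\|D^{(1,1,2)}f\|_2\le1 .$$

They apply only to $S=\{1,2,3\}$, and their exponents are $\mathbf 1\pm\frac12(1,1,-1)$. The other sets $S$ contribute at most $(\log n/n)^{1/3}$.

In program 0 the new bounds leave $z_0=-1/3$ but force $x_1+x_2=x_3$, so $\dim V_1=1$. The inequalities of program 1 are

$$z-\tfrac12\Sigma x\le\tfrac12,\qquad z+\Sigma x\le0,\qquad z+\Sigma x\pm\tfrac12(x_1+x_2-x_3)\le\tfrac12 .$$

Thus $z_1=1/3$, the last pair drops out, and $\dim V_2=2$. Program 2 consists of the first two inequalities, so $z_2=1/3$ and $V_3=V_2$. Therefore

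$$R_n\asymp\left(\frac{\log n\,\log\log n}{n}\right)^{1/3}.$$

EXAMPLE 3 (Any number of logarithms). Let $d=2h$ and let every $p_i$ equal 2. With $e_k$ the unit vectors, put

$$u_r=e_{2r-1}-e_{2r},\qquad\bar u_r=e_{2r-1}+e_{2r},\qquad y_r=u_r+\tfrac12(\bar u_{r-1}-\bar u_r).$$

Use the orders $d\mathbf 1$, the pairs $d\mathbf 1\pm(\bar u_r-\bar u_{r-1})$ and $d\mathbf 1\pm y_r$ for $2\le r\le h$, and the orders $(d+1)\mathbf 1_{S'}$ for all proper nonempty $S'$.

For the full set $S$, the noise and the order $d\mathbf 1$ give $z_0=-(2d-1)/(4d)$. This is attained at a positive multiple of $\mathbf 1$, where the last group of constraints is slack. Each pair averages to the constraint $d\mathbf 1$ and is therefore tight on the optimal set. Hence $V_1=\operatorname{span}(u_1)$.

Suppose that $V_l=\operatorname{span}(u_1,\ldots,u_l)$ and that the surviving $y_r$-pairs are those with $r>l$. For such a pair, $H_i$ consists of the vectors vanishing on the coordinates $2r-3,\ldots,2r$. So $b_i^l=1/2$ for every surviving constraint except the $y_{l+1}$-pair, which has $b_i^l=1$. It follows that $z_l=1/2$ and that this pair alone drops out. The process stops at $l=h$. By Example 1, proper subsets $S$ give a faster power of $n$. Thus

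$$R_n\asymp n^{-(2d-1)/(4d)}\,(L_1L_2\cdots L_h)^{1/2}.$$

EXAMPLE 4 (The condition on resonance cannot be dropped). Let $d=4$. Bound the sup norms of $\partial_1f,\ldots,\partial_4f$, $\partial_1\partial_2f$ and $\partial_3\partial_4f$. The full set $S$ dominates, with $z_0=-1/4$, $V_1=V_2=\operatorname{span}(u_1,u_2)$ and $b_i^1=1$ on $I_1$. So $\rho(n)=n^{-1/4}\log n$, and the two mixed constraints are resonant. We show in Section 4 that $R_n\ge cn^{-1/4}(\log n)^{9/8}$.

**3. Density estimation and adaptation.** Fix $a>1$. In the density model we observe $n$ independent variables with a density in

$$\mathbf G=\Big\{f\in\mathbf F:\ 0\le f\le a,\ \int f=1\Big\}.$$

THEOREM 2. *Theorem 1 and Corollary 1 also hold for the minimax risk over $\mathbf G$ in the density model.*

We next give an estimator that does not use the list of constraints. After reflections and a translation we may assume that $t_0=0$ and $[0,\frac12]^d\subset Q\subset[-1,1]^d$.

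Let $\bar\alpha$ be an integer at least as large as every $\alpha_{ik}$. Choose a smooth $\kappa$, supported in $(\frac14,\frac12)$, with integral 1 and with vanishing moments of orders $1,\ldots,\bar\alpha$. Put $\kappa_l(t)=2^l\kappa(2^lt)$, $\psi_0=\kappa$ and $\psi_l=\kappa_l-\kappa_{l-1}$ for $l\ge1$. For $j\in\{0,1,\ldots\}^d$ put $|j|=\Sigma j$, $\psi_j(t)=\prod_k\psi_{j_k}(t_k)$ and

$$c_j=\int\psi_j\,D^\gamma f=(-1)^{|\gamma|}\int f\,D^\gamma\psi_j .$$

Replacing $f\,dt$ in the last integral by $dY$, or by the empirical measure, gives an unbiased estimator $\hat c_j$. For a finite set $B$ of indices let

$$\hat T(B)=\sum_{j\in B}\hat c_j,\qquad \sigma_n^2(B)=\frac1n\sum_{j\in B}2^{-2\langle v_0,j\rangle}.$$

Let $\mathbb N_S$ be the set of indices whose support is exactly $S$, and let $\Lambda=\{j:2^{|j|}\le n/\log n\}$. Let $\mathcal B$ consist of the sets $B\subset\Lambda$ such that each $B\cap\mathbb N_S$ is the intersection of $\Lambda\cap\mathbb N_S$ with at most $\sqrt{\log n}$ half-spaces. With $\lambda=K\sqrt{\log n}$, put

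$$Z(B)=\max_{B'\in\mathcal B}\big(|\hat T(B'\setminus B)|-\lambda\sigma_n(B')\big)_+ .$$

Let $\hat B$ minimize $Z(B)+\lambda\sigma_n(B)$ over $\mathcal B$.

THEOREM 3. *Consider either model, and let Assumption A hold.*

(i) *Let $K$ be large enough, depending only on $d,\gamma,q,a$ and $\kappa$. For every class with orders at most $\bar\alpha$ and with no resonant constraint, the maximum risk of $\hat T(\hat B)$ is at most $C\rho(n/\log n)$.*

(ii) *If an estimator has risk $O(n^{-\zeta}\rho(n))$ at $f\equiv1$ for some $\zeta>0$, then its maximum risk is at least $c\rho(n/\log n)$.*

REMARK. Every class contains $f\equiv1$. So the bound in (i) cannot be improved by any estimator that also attains a faster power of $n$ on another of these classes. The selection rule follows the pattern of Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2008). The argument for (ii) is that of Lepskii (1990) and Brown and Low (1996).

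**4. Proofs.** In Lemmas 1 and 2, Assumption A holds and $S$ is fixed. Write all the inequalities (2) as $\epsilon_iz+\langle v_i,x\rangle\le b_i^l$. A constraint has $\epsilon_i=1$. The sign condition $x_k\ge0$ has $\epsilon_i=0$, $v_i=-e_k$ and $b_i^l=0$.

We use the strict complementarity theorem of Goldman and Tucker (1956): a feasible and bounded linear program has optimal primal and dual solutions such that, for each inequality, exactly one of the slack and the multiplier is positive. For program $l$ this gives an optimal $x^l$ at which every inequality in $I_l\setminus I_{l+1}$ is strict. It also gives multipliers $\theta_i^l$, positive on $I_{l+1}$ and zero elsewhere, with

$$\sum_i\theta_i^l\epsilon_i=1,\qquad\sum_i\theta_i^l\langle v_i,x\rangle=0\quad(x\in\mathbb R^S).\tag{6}$$

LEMMA 1. *Every program has a solution, and the spaces $V_l$ increase. Moreover $-\frac12\le z_0<0$, $z_l>0$ for $1\le l\le h$, $\theta_0^l>0$ for $0\le l\le h$, and $V_h$ is orthogonal to $v_0$. In particular $h\le\dim V_h\le d-1$.*

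PROOF. Every program is feasible with $x=0$. In program 0 this choice allows exactly $z\le-\frac12$, while $x\ne0$ forces $z<0$ by Assumption A. Program $l+1$ is bounded because $\theta^l$ is feasible for its dual.

The strict inequalities at $x^l$ show that

$$V_{l+1}=\{x\in\mathbb R^S:\langle v_i,x\rangle=0\text{ for all }i\in I_{l+1}\},\tag{7}$$

so these spaces increase. If $l'\le l$, the members of $I_{l+1}$ are tight at $x^{l'}$, and (6) gives

$$\sum_i\theta_i^lb_i^{l'}=z_{l'}.\tag{8}$$

Taking $l'=0$ yields $\theta_0^l=-2z_0>0$. Hence $0\in I_{h+1}$ and $V_h\perp v_0$. For $1\le l\le h$ we have $b_0^l>0$. All $b_i^l$ are nonnegative, since $(V_l\cap H_i)/(V_{l-1}\cap H_i)$ embeds in $V_l/V_{l-1}$. So $z_l>0$ by (8). □

For a coordinate subspace $H$ of $\mathbb R^S$ put

$$N(H)=\prod_{l=1}^hL_l^{\dim(V_l\cap H)-\dim(V_{l-1}\cap H)},\qquad N=N(\mathbb R^S).$$

Then $1\le N(H)\le N\le L_1^{d-1}$. For a constraint that applies to $S$, let $N_i=N(H_i)^{w_i}$ if $i\in I_1$, and $N_i=1$ otherwise. Let $\mu_0=n^{-1/2}$ and $\mu_i=1$ for $i\ge1$. Define thresholds $\tau_i$ by

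$$2^{\tau_i}=\frac{\mu_iN}{\rho_SN_i},\tag{9}$$

and let $\tau_i=0$ for sign conditions. From (3) and (4),

$$\tau_i=\sum_{l=0}^hL_{l+1}(b_i^l-\epsilon_iz_l)\quad(i\in I_1),\qquad \tau_i=L_1(b_i^0-\epsilon_iz_0)+O(L_2)\quad(i\in I_0).\tag{10}$$

For $j\in\mathbb N_S$, let $U(j)$ be the maximum of $\langle v_i,j\rangle-\tau_i$ over the constraints $i\ge0$ that apply to $S$. Put $P(u)=\{j\in\mathbb N_S:U(j)\le u\}$. Nothing here requires $n$ to be an integer.

LEMMA 2. (a) *$U(j)\ge0$. If $U(j)=0$, the maximum is attained at $i=0$.*

(b) *Let $u\ge1$ and let $H$ be a coordinate subspace of $\mathbb R^S$. Then $P(u)$ meets at most $Cu^dN/N(H)$ translates of $H$, and has at most $Cu^dN(H)$ points in each. In particular $|P(u)|\le Cu^dN$.*

(c) *There is a set $E\subset P(C)$ with $|E|\ge cN$, on which $\langle v_i,j\rangle\le\tau_i-cL_1$ for every constraint in $I_0\setminus I_1$.*

PROOF. By (6), (8) and (10), uniformly in $j\in\mathbb N_S$,

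$$\sum_i\theta_i^l\big(\tau_i-\langle v_i,j\rangle\big)=\begin{cases}O(L_{l+2}),&l<h,\\0,&l=h.\end{cases}\tag{11}$$

The sign conditions contribute nonnegative terms, and $\theta_0^h>0$. So the case $l=h$ gives (a).

Let $j\in P(u)$. Every $\tau_i-\langle v_i,j\rangle$ is at least $-u$. For $i\in I_{l+1}$, (11) then bounds its absolute value by $C(u+L_{l+2})$ if $l<h$, and by $Cu$ if $l=h$. Assumption A and compactness give $c|j|\le\max_i\langle v_i,j\rangle\le u+CL_1$. Using (7) and $V_{h+1}=V_h$, we find that differences of points of $P(u)$ lie in $Cu\Omega$, where

$$\Omega=\{y\in\mathbb R^S:\ \operatorname{dist}(y,V_{l-1})\le L_l\ \ (1\le l\le h),\ \ \operatorname{dist}(y,V_h)\le1\}.$$

In an orthonormal basis adapted to the flag $(V_l)$, the set $\Omega$ lies in a box with $\dim V_l-\dim V_{l-1}$ sides of length $2L_l$ for each $l$, and with the remaining sides of length 2. Comparing volumes, $Cu\Omega$ has $O(u^dN)$ integer points.

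The projection of $\Omega$ on $H^\perp$ lies in the corresponding set for the projected flag, whose dimensions are $\dim V_l-\dim(V_l\cap H)$. The section $\Omega\cap H$ lies in a fixed multiple of the corresponding set for the flag $(V_l\cap H)$, because $\operatorname{dist}(y,V_l\cap H)\le C\operatorname{dist}(y,V_l)$ on $H$. The same count applied to these two flags proves (b).

For (c) consider the points

$$y=\sum_{l=0}^hL_{l+1}(x^l+y^l),$$

where $y^h=0$ and, for $l<h$, $y^l$ ranges over a small fixed ball about 0 in $V_{l+1}$. Expand the slack $\tau_i-\langle v_i,y\rangle$ by (10). It is zero if $i\in I_{h+1}$. If $i\in I_l\setminus I_{l+1}$, the terms before the $l$th vanish, the $l$th is at least $cL_{l+1}$, and the rest are $O(L_{l+2})$. Thus all slacks are nonnegative, which includes $y\ge0$, and those outside $I_1$ are at least $cL_1$.

These points include a box in a translate of $V_h$, with $\dim V_l-\dim V_{l-1}$ sides of order $L_l$. We can therefore choose at least $cN$ of them at mutual distances exceeding $\sqrt d$. Their images under $y\mapsto\lfloor y\rfloor+\mathbf 1_S$ are distinct and form $E$. □

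The next two lemmas connect the function class with these lattice sets.

LEMMA 3. *Let $f\in\mathbf F$, and let constraint $i\ge1$ apply to $S$. On each translate of $H_i$, the sequence $2^{\langle v_i,j\rangle}c_j$, $j\in\mathbb N_S$, has $\ell_{p_i}$ norm at most $C$. If $p_i=\infty$, this remains true when $\psi_{j_k}$ is replaced by $\kappa_{j_k}$ in the variables with $\alpha_{ik}=\gamma_k$.*

PROOF. Drop the subscript $i$. The function $\psi_j$ is supported in $Q_j=\prod_kQ_{j_k}$, where $Q_0=(\frac14,\frac12)$ and $Q_l=(2^{-l-2},2^{-l})$ for $l\ge1$. No point lies in more than $2^d$ of these rectangles. In each variable we can write

$$D^{\gamma_k}\psi_{j_k}(t)=2^{j_k(\gamma_k+1-\beta_k)}D^{\beta_k}\big[\Psi_k(2^{j_k}t)\big],$$

where $\Psi_k$ is a fixed smooth function and $\Psi_k(2^{j_k}\cdot)$ is supported in $Q_{j_k}$. For $k\in S$, take a derivative or repeated integral of $\kappa(t)-\frac12\kappa(t/2)$, whose moments of orders $0,\ldots,\bar\alpha$ vanish. For $k\notin S$, take $\Psi_k=\kappa^{(\gamma_k-\beta_k)}$. In both cases $\int\Psi_k=0$ when $k\in A$. Hence

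$$|c_j|=2^{\langle\gamma+\mathbf 1-\beta,j\rangle}\Big|\int G(t)\prod_k\Psi_k(2^{j_k}t_k)\,dt\Big|,\qquad G=\prod_{k\in A}(1-\mathcal E_k)D^\beta f,$$

where $\mathcal E_k$ averages the $k$th variable over $Q_{j_k}$.

Fix $j_k$ for $k\in A$, which fixes $G$. On the slab $\{t_k\in Q_{j_k},\,k\in A\}$, the function $G$ is an average of mixed differences of $D^\beta f$ with steps at most $2^{-j_k}$. By Minkowski's inequality its $L_p$ norm on the slab is at most $C2^{-\langle\alpha-\beta,j\rangle}$. Hölder's inequality gives

$$2^{\langle v,j\rangle}|c_j|\le C2^{\langle\alpha-\beta,j\rangle}\|G\|_{L_p(Q_j)}.$$

Take the $\ell_p$ norm over the remaining indices and use the bounded overlap. For the last assertion take $\Psi_k=\kappa$ in the variables concerned. □

Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $j\in\mathbb N_S$ put

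$$\varphi_j(t)=\frac{t^\gamma}{\gamma!}\prod_{k\in S}\chi(2^{j_k}t_k).$$

Then $T\varphi_j=1$ and $|\varphi_j|\le1$ on $Q$.

LEMMA 4. *Let $i\ge0$, and let $E\subset\mathbb N_S$ be finite, with at most $m_0$ points in each translate of $H_i$. Then*

$$J_i\Big(\sum_{j\in E}\varphi_j\Big)\le C\,m_0^{w_i}\max_{j\in E}2^{\langle v_i,j\rangle}.$$

*The left side is zero if constraint $i$ does not apply to $S$.*

PROOF. Drop the subscript $i$. A variable $k\notin S$ enters through the factor $t_k^{\gamma_k}$. This contributes zero if $\alpha_k>\gamma_k$, and a bounded factor otherwise. So we may take $S=\{1,\ldots,d\}$.

For $k\in A$, apply $\Delta_{\eta_k}D^{\beta_k}$ to the $k$th factor of $\varphi_j$. The $L_p$ norm of the result, multiplied by $\eta_k^{\beta_k-\alpha_k}$, is at most

$$C\,2^{j_kv_k}\,(2^{j_k}\eta_k)^{\beta_k-\alpha_k}\min(1,2^{j_k}\eta_k).$$

The product of the last two factors is summable over $j_k$, uniformly in $\eta_k$. The triangle inequality in these indices therefore reduces the lemma to the case $A=\emptyset$.

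Let $X=\max_E2^{\langle v,j\rangle}$. Consider the cell $\{2^{-r_k-1}<|t_k|\le2^{-r_k}\text{ for all }k\}$, which has measure $2^{-|r|}$. Only indices $j\le r$ contribute on it.

If $p<\infty$, the $L_p$ norm of $\sum_ED^\alpha\varphi_j$ on the cell is at most

$$CX\sum_{j\in E,\ j\le r}2^{-|r-j|/p}.$$

Young's inequality bounds the $\ell_p$ norm of this in $r$ by $CX|E|^{1/p}$, as required.

If $p=\infty$, note that the derivative of order $\alpha_k$ of $t^{\gamma_k}\chi(t)$ is $O(|t|)$ when $\alpha_k\ne\gamma_k$. So on the cell

$$|D^\alpha\varphi_j|\le CX\prod_{k:\,\alpha_k\ne\gamma_k}2^{j_k-r_k}.$$

The sum over $j\in E$ with $j\le r$ is at most $CXm_0$. □

PROOF OF THEOREMS 1 AND 2. *Lower bounds.* Suppose that $g$ is smooth and

$$\|g\|_\infty\le C,\qquad\|g\|_2\le Cn^{-1/2},\qquad J_i(g)\le C\quad(1\le i\le m).\tag{12}$$

Fix a smooth $g_0$ with $\int g_0=1$ and $Tg_0=0$. For a small constant $c$, both $f_0=1$ and $f_1=1+c(g-g_0\int g)$ belong to $\mathbf G\subset\mathbf F$. In either model the likelihood ratio has second moment at most $\exp(n\|f_1-f_0\|_2^2)$ under $f_0$. For the event $\mathcal A=\{|\delta-Tf_0|\ge|Tf_1-Tf_0|/2\}$, the Cauchy–Schwarz inequality gives

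$$P_{f_1}(\mathcal A)^2\le\exp(n\|f_1-f_0\|_2^2)\,P_{f_0}(\mathcal A).\tag{13}$$

So $P_{f_0}(\mathcal A)\ge c$ or $P_{f_1}(\mathcal A^c)\ge\frac12$. In both cases the maximum risk is at least $c|Tg|$.

If Assumption A fails for $S$ and $x$, take $g=\varphi_j$ with $j=\lfloor ux\rfloor+\mathbf 1_S$ and $u$ large. Lemma 4 bounds $J_i(g)$ uniformly in $u$. Also $\|g\|_2\to0$ as $u\to\infty$, because $\langle v_0,x\rangle<0$. This proves (i).

If Assumption A holds, take $E$ from Lemma 2(c) and put

$$g=\frac{\rho_S}{N}\sum_{j\in E}\varphi_j.\tag{14}$$

Then $Tg\asymp\rho_S$ and $\|g\|_\infty\le C\rho_S$. By Lemma 4, Lemma 2(b) and (9), $J_i(g)\le C\mu_i$ for the constraints in $I_1$, which include $i=0$. For the other constraints, Lemma 4 and Lemma 2(c) give $J_i(g)\le Cn^{-c}N\le C$. Thus (12) holds, and the minimax risk is at least $c\rho_S$ for every $S$.

*Stochastic error.* By bounded overlap, $\sum_{j\in B}D^\gamma\psi_j$ has $L_2$ norm at most $C\sqrt n\,\sigma_n(B)$. If $2^{|j|}\le\nu$ on $B$, its sup norm is at most $C\sqrt{\nu n}\,\sigma_n(B)$. Write $\xi(B)=\hat T(B)-\sum_Bc_j$. The Gaussian tail bound, or Bernstein's inequality with $f\le a$, gives

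$$P_f\big\{|\xi(B)|>C_0\,\sigma_n(B)\big(\sqrt y+y\sqrt{\nu/n}\big)\big\}\le2e^{-y},\qquad y>0.\tag{15}$$

Here $C_0$ depends only on $d,\gamma,\kappa$ and $a$.

*Choice of indices.* For each nonempty $S$, assign $j\in\mathbb N_S$ to the smallest $i$ that attains $U(j)$. Let $B_n$ consist of $j=0$ and all indices assigned to $i=0$. For $u=1,2,\ldots$, let $G_{i,u}\subset P(u)$ be the set of $j\in\mathbb N_S$ assigned to $i$ with $u-1\le U(j)<u$. By Lemma 2(a) these sets cover $\mathbb N_S$.

Since $N_0=N^{1/2}$, Lemma 2(b) and (9) give

$$\sigma_n^2(B_n\cap\mathbb N_S)\le\frac Cn\sum_u u^dN\,2^{-2\tau_0-2u}\le C\rho_S^2 .$$

The index $j=0$ contributes $1/n\le\rho^2$. Hence

$$\sigma_n(B_n)\le C\rho(n),\qquad 2^{|j|}\le n\sigma_n^2(B_n)\le n\quad(j\in B_n).\tag{16}$$

Now let $i\ge1$, and let $G_{i,u}$ meet $m_u$ translates of $H_i$. Apply Lemma 3 and Hölder's inequality within each translate, and then Hölder's inequality across translates. With Lemma 2(b) this gives

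$$\sum_{j\in G_{i,u}}|c_j|\le C2^{-\tau_i-u}|G_{i,u}|^{1-1/p_i}m_u^{1/p_i}\le C\,u^d2^{-u}\rho_S\,\frac{N_i}{N(H_i)^{1/p_i}}.\tag{17}$$

The last fraction is at most 1 unless $i$ is resonant, and it is always at most $L_1^{d-1}$. In particular $\sum|c_j|<\infty$. The rectangular partial sums telescope:

$$\Pi(r):=\sum_{j\le r}c_j=\int D^\gamma f(t)\prod_k\kappa_{r_k}(t_k)\,dt .$$

So $\sum c_j=Tf$, by continuity of $D^\gamma f$.

Summing (17) over $u$, $i$ and $S$ gives $\sum_{j\notin B_n}|c_j|\le C\rho(n)L_1^{d-1}$. If no constraint is resonant, it gives

$$\sum_{j\notin B_n}|c_j|\le C\rho(n).\tag{18}$$

By (16) and (15) with $\nu=n$, the estimator $\hat T(B_n)$ proves (ii). It also proves (iii) when there is no resonance.

*Resonant constraints.* Under the hypothesis of (iii), a resonant constraint has $v_i=v_{ik}e_k$ for some $k$. Here $v_{ik}>0$, since $\langle v_i,x^0\rangle=-z_0>0$ for the relevant $S$. Let

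$$\Gamma=\{j:\ 2^{\langle v_i,j\rangle}\le1/\rho(n)\text{ for every resonant }i\}.$$

This is a rectangle of indices, possibly with infinite sides. By the last part of Lemma 3, $|\Pi(r)-\Pi(r-e_k)|\le C2^{-v_{ik}r_k}$ for $r_k\ge1$. Truncating the partial sums one coordinate at a time, we obtain $|Tf-\sum_\Gamma c_j|\le C\rho(n)$.

If $j\in(\Gamma\cap\mathbb N_S)\setminus B_n$, then $U(j)>0$ by Lemma 2(a). On the other hand, $2^{\langle v_i,j\rangle}\le1/\rho_S\le2^{\tau_i}$ for each resonant $i$ that applies to $S$. So $j$ is assigned to a nonresonant constraint, and (17) gives $\sum_{\Gamma\setminus B_n}|c_j|\le C\rho(n)$. Hence $\hat T(B_n\cap\Gamma)$ has risk at most $C\rho(n)$. □

PROOF OF COROLLARY 1. No coordinate of $v_0$ vanishes, so by Lemma 1 the space $V_h$ contains no coordinate axis. A resonant constraint therefore has $\alpha_{ik}=\gamma_k$ for at least two $k$. It also has $\alpha_i\ne\gamma$, since $\langle v_i,x^0\rangle>0$. This is impossible if $d\le2$, and if $d=3$ it gives the hypothesis of Theorem 1(iii). Constraints with finite $p_i$ are never resonant. The form of the rate now follows from Lemma 1.

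For integer orders and finite $p_i$,

$$b_i^l=(1-1/p_i)(\dim V_l-\dim V_{l-1}).$$

If $h\ge2$, then $b^2$ is a positive multiple of $b^1$. The same multiple of $(z_1,x^1)$ makes every inequality of program 2 tight. So $\theta^1$ is dual optimal for program 2. Since it is positive on $I_2$, we get $I_3=I_2$ and $h=2$. □

PROOF OF THEOREM 3. Put

$$\xi^*=\max_{B,B'\in\mathcal B}\big(|\xi(B'\setminus B)|-\lambda\sigma_n(B'\setminus B)\big)_+ .$$

We have $|\Lambda|\le(1+L_1)^d$, and half-spaces cut out at most $(|\Lambda|+1)^{d+1}$ subsets of $\Lambda$. Hence $\log|\mathcal B|\le C\sqrt{L_1}\,L_2$, and $|\mathcal B|^2\le n$. Also $\sigma_n(\Lambda)\le n^{|\gamma|+1}$. Integrating (15) with $\nu=n/\log n$ gives, for $K\ge2C_0$,

$$E_f(\xi^*)^q\le Cn^{1+q(|\gamma|+1)-K/(2C_0)}.$$

This is $O(n^{-q})$ when $K$ is large.

For $B\in\mathcal B$ let $b(B)=\sum_{j\notin B}|c_j|$. Then $Z(B)\le b(B)+\xi^*$. Moreover,

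$$\begin{aligned}|\hat T(\hat B)-\hat T(B)|&\le|\hat T(\hat B\setminus B)|+|\hat T(B\setminus\hat B)|\\&\le Z(B)+\lambda\sigma_n(\hat B)+Z(\hat B)+\lambda\sigma_n(B)\le2\big(Z(B)+\lambda\sigma_n(B)\big).\end{aligned}$$

Since $\emptyset\in\mathcal B$, it follows that

$$|\hat T(\hat B)-Tf|\le3\big(b(B)+\lambda\sigma_n(B)+\xi^*\big).$$

Take $B=B_\nu$ with $\nu=n/\log n$. By (16) it lies in $\Lambda$, and on each $\mathbb N_S$ it is cut out by at most $m$ half-spaces. So it belongs to $\mathcal B$ for large $n$. Now $\lambda\sigma_n(B_\nu)=K\sigma_\nu(B_\nu)$, and (16) and (18) give (i).

For (ii), construct $g$ in (14), for the dominating $S$, with $n/(\zeta'\log n)$ in place of $n$. Then $|Tf_1-Tf_0|\asymp\rho(n/\log n)\ge c\rho(n)$. If $\zeta'>0$ is small, the exponential in (13) is at most $n^{q\zeta/2}$. Markov's inequality gives $P_{f_0}(\mathcal A)\le Cn^{-q\zeta}$. Hence $P_{f_1}(\mathcal A)\to0$, and the risk at $f_1$ is at least $c\rho(n/\log n)$. □

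PROOF OF THE BOUND IN EXAMPLE 4. For a large integer $k$, let $g_k$ be the average of the bivariate functions $\varphi_j$ with $j_1,j_2\ge1$ and $j_1+j_2=k$. Then $g_k(0)=1$ and $0\le g_k\le1$. By Lemma 4, $\|g_k\|_2\le C(k2^k)^{-1/2}$, and the derivatives $\partial_1g_k$, $\partial_2g_k$ and $\partial_1\partial_2g_k$ are bounded by $C2^k/k$.

On the cell with index $r$ used in Lemma 4, $(k-1)g_k$ differs by $O(1)$ from the number of these $j$ with $j\le r$. That number changes by $O(1)$ when $k$ increases by one. Taking $k'=k+\lfloor\frac12\log k\rfloor$, we get $\|g_{k'}-g_k\|_\infty\le C(\log k)/k$. Put

$$g=g_k\otimes g_k-(g_{k'}-g_k)\otimes(g_{k'}-g_k)=g_k\otimes g_{k'}+g_{k'}\otimes g_k-g_{k'}\otimes g_{k'}.$$

Then $g(0)=1$. The first expression bounds all six constrained derivatives by $C2^k/k$. The second gives $\|g\|_2\le C2^{-k}k^{-5/4}$. Choose $k$ with $k2^{-k}\asymp n^{-1/4}(\log n)^{9/8}$. Then $k2^{-k}g$ satisfies (12), and the bound follows. □
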